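\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cT{\mathcal{T}}
\def\cQ{\mathcal{Q}}
\def\htheta{\hat\theta}
\def\RK{R_{\mathrm{KTF}}}
\def\lo{\underline{\rho}}
\def\hi{\overline{\rho}}
\def\ran{\mathrm{range}}
\def\dist{\mathrm{dist}}

\title{Multivariate Trend Filtering on Arbitrary Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sadhanala, Wang, Hu and Tibshirani proved that Kronecker trend filtering (KTF)
of order $k$ is minimax, up to logarithms, over Kronecker total variation
classes on the uniform $d$-dimensional lattice. We remove the uniformity
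assumption. For every Cartesian product design, and any choice of order on each
axis, we express the minimax risk through univariate quantities and show that
KTF attains it, both up to a logarithmic factor.

The spacing of the design turns out to change the rate. For $k\ge1$ and $d\ge3$,
the worst-case minimax rate over lattices with $n^{1/d}$ points per axis is
exactly $n^{-(k+1)/(k+d)}$. This is polynomially slower than the uniform rate,
and KTF attains it with a tuning parameter that ignores the spacing. On lattices
with randomly drawn coordinates, with $k\ge1$ and $s=(k+1)/d$, the exact rate is
$n^{-2s/(2s+1)}$ for $s>1/2$ and $n^{-s}(\log n)^{k+1/2}$ for $s\le1/2$, again
attained by KTF. On lattices without large gaps the uniform rates persist, and
they extend to coordinate-specific orders with the harmonic-mean exponent that
those authors conjectured.
\end{abstract}

\section{Introduction}

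Suppose that we observe
\begin{equation}
\label{eq:model}
y(z)=\theta_0(z)+\epsilon(z),\qquad z\in Z=Z_1\times\cdots\times Z_d,
\end{equation}
with independent $N(0,\sigma^2)$ errors. Each $Z_j\subset[0,1]$ is an arbitrary
set of $N_j$ points, and $n=\prod_jN_j$. We wish to estimate $\theta_0\in\R^n$
under a bound on the total variation of its derivatives along the axes.

\citet{swht}, henceforth SWHT, developed the minimax theory of this problem for
$Z_j=\{1/N,\dots,1\}$. They defined their estimator on general lattices too. In
their Section 9.1 they left the extension of the theory open, expecting it to be
possible under mild spacing conditions. In their Section 9.4 they conjectured the
exponent that should govern the rates when the order differs between axes. This
paper gives a theory with no spacing condition, and uses it to address both
questions.

\subsection{Review: Kronecker trend filtering}

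For $X=\{z_1<\dots<z_N\}$, an integer $k\ge0$ and $v\in\R^X$, let
\[
(D_Xv)_i=k!\,\big(v[z_{i+1},\dots,z_{i+k+1}]-v[z_i,\dots,z_{i+k}]\big),
\qquad 1\le i\le N-k-1,
\]
where brackets denote divided differences. This is the $k$th order trend
filtering operator. If $N\le k+1$ it has no rows. Otherwise it has full row rank,
and its null space consists of the polynomials of degree at most $k$.

Fix orders $k_j\ge0$ with $N_j\ge k_j+2$, and weights $w_j>0$. Let $D$ be
obtained by stacking the $d$ matrices
$w_j\,I\otimes\cdots\otimes D_{Z_j}\otimes\cdots\otimes I$, where $D_{Z_j}$ has
order $k_j$ and occupies position $j$. The KTF estimator is
\begin{equation}
\label{eq:ktf}
\htheta=\mathop{\mathrm{argmin}}_{\theta\in\R^n}\;
\tfrac12\|y-\theta\|_2^2+\lambda\|D\theta\|_1 .
\end{equation}
With equal orders and equal weights, this is the estimator of Section 9.1 of
SWHT.

Their main result (Theorems 3 and 4) concerns the uniform lattice and a common
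order $k$. Write $s=(k+1)/d$. Under a canonical scaling of $\|D\theta_0\|_1$,
the mean squared error of KTF is, in probability, at most of order
\begin{equation}
\label{eq:swht}
n^{-s}\sqrt{\log n}\quad(s<\tfrac12),\qquad
n^{-1/2}\log n\quad(s=\tfrac12),\qquad
n^{-\frac{2s}{2s+1}}(\log n)^{\frac1{2s+1}}\quad(s>\tfrac12),
\end{equation}
and the powers of $n$ are minimax.

\subsection{Related work}

\paragraph{Uniform lattices.}
The case $k=0$ of \eqref{eq:swht} is due to \citet{hr} and \citet{swt}, and the
case $d=2$ to \citet{swst}. The proof of SWHT uses the incoherence method of
\citet{wsst}, together with estimates for eigenvectors of Toeplitz matrices that
rely on even spacing. \citet{sbsm} extend this analysis to exponential families
on uniform lattices. They define the penalty with unequal orders, but state
their rates for a common order. For $k=0$ and $d=2$, \citet{zhang} obtains finer
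results for piecewise constant signals, using a $(\log n)^{3/4}$ fluctuation
bound of Ding and Wirth. \citet{ovdg} study a different penalty, based on mixed
differences.

\paragraph{Irregular designs.}
In one dimension, uneven designs are treated by \citet{mvdg} and \citet{wst}.
\citet{hgt} study first-order total variation for randomly scattered multivariate
data. We know of no earlier risk bound for KTF on an unevenly spaced lattice with
$k\ge1$ and $d\ge2$. For $k=0$ the operator $D$ does not depend on the spacing.

\paragraph{Origins of the techniques.}
Partitions adapted to a set function go back to \citet{bs}. Our blocks play the
role of Otelbaev's local length scales for weighted Sobolev spaces, and
Proposition \ref{prop:uni} linearizes a $K$-functional in the sense of Peetre.
Comparing a smoothness class with one $\ell_1$ ball per resolution level follows
\citet{dj}, and our lower bound is a weighted form of the standard sparse prior
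argument for such balls. Bounding the risk by the distance from the noise to a
subdifferential is also standard \citep{oh}. We control that distance with the
inequalities of \citet{sidak} and \citet{tal}. This use of \v{S}id\'ak's
inequality is familiar from Gluskin's work in convex geometry and from Gaussian
small ball estimates.

\subsection{Summary and outline}

\begin{itemize}
\item Section \ref{sec:basic} constructs a multiscale decomposition adapted to
  $D$, with constants independent of the design. It takes the place of the
  spectral analysis in SWHT.
\item Section \ref{sec:classes} defines the smoothness classes and the
  quantities that measure their complexity.
\item Section \ref{sec:theory} gives upper and lower bounds on every lattice
  (Theorems \ref{thm:upper} and \ref{thm:lower}). It then derives the rates for
  lattices without large gaps, least favorable lattices and random lattices
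  (Theorems \ref{thm:regular}--\ref{thm:random}). Table \ref{tab:rates} collects
  them.
\item Section \ref{sec:discussion} lists the gaps that remain. All proofs are in
  the appendices.
\end{itemize}

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on
$d,k_1,\dots,k_d$, unless stated otherwise. We write $\|B\|_{1\to1}$ for the
largest $\ell_1$ norm of a column of $B$.

\section{Basic properties}
\label{sec:basic}

\subsection{Blocks and atoms on one axis}

Fix $X$ and $k$, with $|X|\ge k+2$. For a finite set $S\subset\R$, define
\[
\omega(S)=\min_{\xi_1,\dots,\xi_k\in\R}\;\sum_{z\in S}\prod_{i=1}^k|z-\xi_i| .
\]
For $k=0$ this is the number of points. For $k=1$ it is the sum of absolute
deviations from a median. The minimum is attained with all $\xi_i$ in the convex
hull of $S$. The function $\omega$ is increasing in $S$, and
$\omega(S)\le|S|\,\mathrm{diam}(S)^k$.

Given a scale $\tau>0$, cut $X$ from left to right into \emph{blocks}
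$I_1,\dots,I_m$. Each block is the longest run of consecutive points that starts
at the first unused point and has $\omega\le\tau$. If there is no such run, which
can happen only for $k=0$, the block is a single point. Put
$I_0=I_{m+1}=\emptyset$ and
\[
\|v\|_{(\tau)}=\|v\|_1+\tau\|D_Xv\|_1 .
\]
For $1\le q\le m$, an \emph{atom of index $q$} is a vector $v\in\R^X$ supported
on $I_{q-1}\cup I_q$ with $\|v\|_{(\tau)}\le1$. Let $\beta_q\le1$ be the largest
$\ell_2$ norm of such an atom.

\begin{proposition}
\label{prop:uni}
For each $\tau>0$ there is a linear map $T_\tau$ on $\R^X$, of rank
$\lesssim m$, such that
\begin{equation}
\label{eq:bj}
\|T_\tau v\|_{(\tau)}\lesssim\|v\|_1,\qquad
\|v-T_\tau v\|_{(\tau)}\lesssim\tau\|D_Xv\|_1 .
\end{equation}
There is also a matrix $\Phi$ whose columns are atoms at scale $\tau$, boundedly
many of each index, such that
\begin{equation}
\label{eq:factor}
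T_\tau=\Phi A,\qquad T_{2\tau}=\Phi A',\qquad T_\tau-T_{2\tau}=\Phi BD_X,
\end{equation}
with $\|A\|_{1\to1},\|A'\|_{1\to1}\lesssim1$ and $\|B\|_{1\to1}\lesssim\tau$.
Finally, $\beta_q\gtrsim1/|X|$ for all $q$.
\end{proposition}

\begin{remark}
Local least squares would not give \eqref{eq:bj}. At design points of high
leverage, orthogonal projections onto polynomials are not uniformly bounded in
$\ell_1$. Our construction uses oblique projections, and discards the local
components that cannot be represented at a small cost in the penalty.
\end{remark}

\subsection{Multiscale decomposition on the lattice}

At \emph{level} $\ell\in\mathbb Z$, use the scale $\tau=w_j2^\ell$ on axis $j$. A
\emph{cell} $Q=(q_1,\dots,q_d)$ is a choice of one block index on each axis. Let
$\cQ_\ell$ be the set of cells, and $m_\ell=|\cQ_\ell|\le n$. An atom of $Q$ is a
tensor product of univariate atoms with indices $q_1,\dots,q_d$.

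\begin{proposition}
\label{prop:multi}
There are matrices $\mathbf T_\ell,\Phi_\ell,B_\ell$ such that, for every
$\ell_0\in\mathbb Z$,
\[
I=\mathbf T_{\ell_0}+\sum_{\ell<\ell_0}\Phi_\ell B_\ell D .
\]
Here $\mathrm{rank}(\mathbf T_\ell)\lesssim m_\ell$ and
$\|B_\ell\|_{1\to1}\lesssim2^\ell$. The columns of $\Phi_\ell$ are atoms of cells
in $\cQ_\ell$, boundedly many for each cell.
\end{proposition}

\section{Smoothness classes}
\label{sec:classes}

\subsection{Total variation classes and canonical weights}

For $L>0$, let $\cT(L)=\{\theta:\|D\theta\|_1\le L\}$. The minimax risk, and the
worst-case risk of KTF with the best deterministic tuning, are
\[
R=\inf_{\tilde\theta}\sup_{\theta_0\in\cT(L)}
\frac1n\E\|\tilde\theta-\theta_0\|_2^2,\qquad
\RK=\inf_{\lambda\ge0}\sup_{\theta_0\in\cT(L)}
\frac1n\E\|\htheta-\theta_0\|_2^2 .
\]
We call $w_j=N_j/n$ the \emph{canonical weights}. With these, $\|D\theta\|_1$
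averages the univariate penalty over the lattice lines in each direction, and
adds the $d$ averages. On the uniform lattice with a common order, $\cT(L)$ is
then exactly the class of SWHT with radius $C_n=Ln^{1-s}$. Their canonical
scaling therefore corresponds to fixed $L$.

\subsection{Complexity of a lattice}

For $Q\in\cQ_\ell$ let $\gamma_Q=2^\ell\prod_j\beta_{q_j}$, with the $j$th factor
computed on axis $j$. Thus $Q$ carries a vector of $\ell_2$ norm $\gamma_Q$ whose
penalty is at most $d$. Define
\begin{equation}
\label{eq:rho}
\rho_\ell=\inf_{a\ge0}\Big\{\frac{aL}\sigma+
\sum_{Q\in\cQ_\ell}e^{-a^2/\gamma_Q^2}\Big\},\qquad
\lo=\sup_\ell\rho_\ell,\qquad
\hi=\inf_{\ell_0}\Big\{m_{\ell_0}+\sum_{\ell<\ell_0}\rho_\ell\Big\}.
\end{equation}
One may read $\sigma^2\rho_\ell$ as the cost of thresholding at level $\ell$. The
design enters \eqref{eq:rho} only through the univariate numbers $\beta_q$.

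\section{Estimation theory}
\label{sec:theory}

The first two theorems hold for every lattice, all orders and weights, and all
$L,\sigma>0$.

\subsection{Upper bounds on estimation risk}

\begin{theorem}
\label{thm:upper}
There is a constant $c_0$, depending only on $d,k_1,\dots,k_d$, such that for
every $\lambda\ge c_0\sigma^2\hi/L$ and every $\theta_0\in\R^n$,
\[
\E\|\htheta-\theta_0\|_2^2\le
\min_{\theta\in\cT(L)}\|\theta-\theta_0\|_2^2+5\lambda L .
\]
In particular, $\RK\lesssim\sigma^2\hi/n$.
\end{theorem}

\subsection{Lower bounds on estimation risk}

\begin{theorem}
\label{thm:lower}
We have
\[
R\gtrsim\frac{\sigma^2}n\cdot\frac{\lo^2}{\lo+\log n}
\qquad\text{and}\qquad \hi\lesssim\lo\log n .
\]
Consequently, whenever $\lo\ge\log n$,
\[
\frac{\sigma^2\lo}n\;\lesssim\;R\;\le\;\RK\;\lesssim\;
\frac{\sigma^2\hi}n\;\lesssim\;\frac{\sigma^2\lo}n\log n .
\]
\end{theorem}

\begin{remark}
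Since $\cT(L)$ contains the constants, we always have $R\ge\sigma^2/n$. Hence
$\RK\lesssim R\log^{3/2}n$ even in the nearly parametric case $\lo<\log n$. The
near-optimality of KTF thus needs no assumption on the lattice. When
$\lo\ge\log n$ and the $\rho_\ell$ decay geometrically away from one level, the
bounds agree up to a constant.
\end{remark}

\subsection{Lattices without large gaps}

From now on we use the canonical weights, and put
\[
s=\Big(\sum_{j=1}^d\frac1{k_j+1}\Big)^{-1},
\]
which equals $(k+1)/d$ for a common order. Each upper bound below is attained by
taking $\lambda$ to be a large constant times $n/L$ times that bound.

\begin{theorem}
\label{thm:regular}
Let $\kappa\ge1$, and suppose that for each $j$ every closed subinterval of
$[0,1]$ of length $\kappa/N_j$ meets $Z_j$. Constants may depend on $\kappa$.
\begin{enumerate}
\item[(a)] Let $s>1/2$, and suppose that $M=(nL^2/\sigma^2)^{1/(2s+1)}$ lies in
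$[1,n]$. Then $\RK\lesssim\sigma^2M/n$. If $N_j\ge M^{s/(k_j+1)}/\kappa$ for all
$j$, then
\[
R\asymp\RK\asymp L^{\frac2{2s+1}}(\sigma^2/n)^{\frac{2s}{2s+1}} .
\]
\item[(b)] Let $s\le1/2$, and suppose that $x=Ln^{1-s}/\sigma$ lies in
$[\log n,n]$. Then
\[
\RK\lesssim\sigma Ln^{-s}\cdot
\begin{cases}\sqrt{\log(en/x)}&\text{if }s<1/2,\\
\log(en/x)&\text{if }s=1/2.\end{cases}
\]
If $N_j\ge n^{s/(k_j+1)}/\kappa$ for all $j$, then
$R\gtrsim\sigma Ln^{-s}\sqrt{\log(en/x)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The exponent $s$ is the one conjectured by SWHT. It gives an upper bound for all
side lengths, and is sharp once every axis has enough points. Their Section 9.4
uses unscaled differences. On evenly spaced axes these agree with the canonical
weights, up to constants and a common factor, when the numbers $N_j^{k_j+1}$ are
comparable.
\end{remark}

\begin{remark}
For equal orders and equal side lengths, the conditions on $N_j$ hold
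automatically. The theorem then gives \eqref{eq:swht} in expectation, with
matching upper and lower bounds whenever $s\ne1/2$. No lower bound on the gaps is
required, so the design points may cluster.
\end{remark}

\subsection{Least favorable lattices}

In the next two theorems, $N_j=N$ and $k_j=k\ge1$ for all $j$. We fix $L$ and
$\sigma$, allow constants to depend on them, and let $N\to\infty$.

\begin{theorem}
\label{thm:worst}
If $d\ge3$, then, with suprema over all such lattices $Z\subset[0,1]^d$,
\[
\sup_ZR\;\asymp\;\sup_Z\RK\;\asymp\;n^{-\frac{k+1}{k+d}} .
\]
If $d=2$, the same lower bound holds, and the upper bound holds with an extra
factor $\log n$. In both cases a single value of $\lambda$ gives the upper bound
for all $Z$.
\end{theorem}

\begin{remark}
For $d\ge3$, the exponent $(k+1)/(k+d)$ is strictly smaller than both $s$ and
$2s/(2s+1)=(k+1)/(k+1+d/2)$. So the rates \eqref{eq:swht} do not extend to
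arbitrary lattices, for any estimator. For $k=1$ and $d=3$, the rate slows from
$n^{-4/7}$ to $n^{-1/2}$. A least favorable lattice is simple: each axis is evenly
spaced on $[0,1/2]$, and evenly but more coarsely spaced on $(1/2,1]$. For $d=2$
the exponent equals $2s/(2s+1)$, so no planar lattice is harder than the uniform
one by more than a logarithm.
\end{remark}

\subsection{Random lattices}

\begin{theorem}
\label{thm:random}
Let each $Z_j$ consist of $N$ independent draws from a density on $[0,1]$ with
values in $[1/\kappa,\kappa]$. With probability tending to one, the risks
conditional on $Z$ satisfy
\[
R\asymp\RK\asymp
\begin{cases}
n^{-\frac{2s}{2s+1}}&\text{if }s>1/2,\\
n^{-s}(\log n)^{k+1/2}&\text{if }s\le1/2,
\end{cases}
\]
where the constants may also depend on $\kappa$.
\end{theorem}

\begin{remark}
This rate is exact in every regime, including $s=1/2$. The factor $(\log n)^k$
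comes from design points whose coordinates are all isolated at distance of order
$(\log N)/N$. A spike at such a point has an unusually small penalty.
\end{remark}

\subsection{Summary of rates}

\begin{table}[htb]
\centering
\renewcommand\arraystretch{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
Regime & SWHT, uniform & Gaps $O(1/N)$ & Random & Least favorable, $d\ge3$\\
\hline
$s<1/2$ & $O(n^{-s}\sqrt{\log n})$ & $n^{-s}\sqrt{\log n}$ &
$n^{-s}(\log n)^{k+\frac12}$ & $n^{-\frac{k+1}{k+d}}$\\
$s=1/2$ & $O(n^{-\frac12}\log n)$ & $O(n^{-\frac12}\log n)$ &
$n^{-\frac12}(\log n)^{k+\frac12}$ & $n^{-\frac{k+1}{k+d}}$\\
$s>1/2$ & $O(n^{-\frac{2s}{2s+1}}(\log n)^{\frac1{2s+1}})$ &
$n^{-\frac{2s}{2s+1}}$ & $n^{-\frac{2s}{2s+1}}$ & $n^{-\frac{k+1}{k+d}}$\\
\hline
\end{tabular}
\caption{\it\small Rates for a common order $k\ge1$, equal side lengths and fixed
$L,\sigma$. Entries written with $O(\cdot)$ are upper bounds. The others are the
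exact order of both $R$ and $\RK$.}
\label{tab:rates}
\end{table}

Table \ref{tab:rates} compares Theorems \ref{thm:regular}--\ref{thm:random} with
\eqref{eq:swht}. The phase transition at $s=1/2$ survives random spacing, but is
absent from the worst case over lattices.

\section{Discussion}
\label{sec:discussion}

KTF is nearly minimax on every product design, while the rate itself depends on
the design. Three logarithmic gaps are not closed here: the factor $\log n$ in
Theorem \ref{thm:lower}, the factor $\sqrt{\log(en/x)}$ at $s=1/2$ in Theorem
\ref{thm:regular}, and the factor $\log n$ at $d=2$ in Theorem \ref{thm:worst}.
Each arises where our bounds give equal weight to many levels. We have also not
addressed the question, raised by SWHT, of whether KTF adapts to H\"older classes
when $s<1/2$.

\begin{thebibliography}{99}
\small
\bibitem[Birman and Solomyak(1967)]{bs}
M.~Sh. Birman and M.~Z. Solomyak. Piecewise-polynomial approximations of
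functions of the classes $W_p^\alpha$. \emph{Mat. Sbornik}, 73, 1967.

\bibitem[DeVore and Lorentz(1993)]{dl}
R.~DeVore and G.~Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem[Donoho and Johnstone(1998)]{dj}
D.~Donoho and I.~Johnstone. Minimax estimation via wavelet shrinkage.
\emph{Ann. Statist.}, 26, 1998.

\bibitem[Hu et~al.(2022)]{hgt}
A.~Hu, A.~Green and R.~Tibshirani. The Voronoigram: minimax estimation of bounded
variation functions from scattered data. arXiv:2212.14514.

\bibitem[H\"utter and Rigollet(2016)]{hr}
J.-C. H\"utter and P.~Rigollet. Optimal rates for total variation denoising.
\emph{COLT}, 2016.

\bibitem[Mammen and van~de Geer(1997)]{mvdg}
E.~Mammen and S.~van~de Geer. Locally adaptive regression splines.
\emph{Ann. Statist.}, 25, 1997.

\bibitem[Ortelli and van~de Geer(2021)]{ovdg}
F.~Ortelli and S.~van~de Geer. Tensor denoising with trend filtering.
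arXiv:2101.10692.

\bibitem[Oymak and Hassibi(2016)]{oh}
S.~Oymak and B.~Hassibi. Sharp MSE bounds for proximal denoising.
\emph{Found. Comput. Math.}, 16, 2016.

\bibitem[Sadhanala et~al.(2016)]{swt}
V.~Sadhanala, Y.-X. Wang and R.~Tibshirani. Total variation classes beyond 1d:
minimax rates, and the limitations of linear smoothers. \emph{NeurIPS}, 2016.

\bibitem[Sadhanala et~al.(2017)]{swst}
V.~Sadhanala, Y.-X. Wang, J.~Sharpnack and R.~Tibshirani. Higher-order total
variation classes on grids: minimax theory and trend filtering methods.
\emph{NeurIPS}, 2017.

\bibitem[Sadhanala et~al.(2021)]{swht}
V.~Sadhanala, Y.-X. Wang, A.~Hu and R.~Tibshirani. Multivariate trend filtering
for lattice data. arXiv:2112.14758.

\bibitem[Sadhanala et~al.(2022)]{sbsm}
V.~Sadhanala, R.~Bassett, J.~Sharpnack and D.~McDonald. Exponential family trend
filtering on lattices. arXiv:2209.09175.

\bibitem[\v{S}id\'ak(1967)]{sidak}
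Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate
normal distributions. \emph{J. Amer. Statist. Assoc.}, 62, 1967.

\bibitem[Talagrand(1996)]{tal}
M.~Talagrand. Transportation cost for Gaussian and other product measures.
\emph{Geom. Funct. Anal.}, 6, 1996.

\bibitem[Wang et~al.(2014)]{wst}
Y.-X. Wang, A.~Smola and R.~Tibshirani. The falling factorial basis and its
statistical applications. \emph{ICML}, 2014.

\bibitem[Wang et~al.(2016)]{wsst}
Y.-X. Wang, J.~Sharpnack, A.~Smola and R.~Tibshirani. Trend filtering on graphs.
\emph{J. Mach. Learn. Res.}, 17, 2016.

\bibitem[Zhang(2026)]{zhang}
T.~Zhang. Elementwise error, risk, and level-set geometry for two-dimensional
total variation denoising. arXiv:2611.40270.
\end{thebibliography}

\appendix

\section{Proofs}

The proofs use Lemmas \ref{lem:ext}--\ref{lem:dense}, which are stated and proved
independently in Appendix \ref{app:lemmas}.

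\subsection{Proof of Proposition \ref{prop:uni}}

Let $b_q=\min I_q$ and $U_q=I_{q-1}\cup I_q\cup I_{q+1}$. For $v$ defined on
$U=U_q$, write $\|v\|_{(\tau),U}=\|v\|_{\ell_1(U)}+\tau\|D_Uv\|_1$. The rows of
$D_U$ are the rows of $D_X$ supported in $U$. Each point of $X$, and each row of
$D_X$, belongs to at most three of the sets $U_q$. For $q<m$, the construction of
the blocks gives
\begin{equation}
\label{eq:heavy}
\omega(X\cap[b_q,b_{q+1}])>\tau .
\end{equation}

\paragraph{Step 1: a partition of unity.}
Fix a smooth nondecreasing $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on
$[1,\infty)$. Put $\zeta_0=1$, $\zeta_m=0$, and
$\zeta_q(z)=\zeta((z-b_q)/(b_{q+1}-b_q))$ for $1\le q<m$. The functions
$\chi_q=\zeta_{q-1}-\zeta_q$, $1\le q\le m$, sum to one. Also $\chi_q(b_q)=1$, and
$\chi_q$ vanishes on $X\setminus(I_{q-1}\cup I_q)$. We claim that for
$v\in\R^{U_q}$, with $\chi_qv$ extended by zero to $X$,
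\begin{equation}
\label{eq:mult}
\|\chi_qv\|_{(\tau)}\lesssim\|v\|_{(\tau),U_q}.
\end{equation}
By Lemma \ref{lem:ext}, $v$ has an interpolant $f$ with
$V:=\|f^{(k+1)}\|_{L^1}\lesssim\|D_{U_q}v\|_1$. The derivatives of $\chi_q$ vanish
outside at most two intervals $O$ of the form $[b_i,b_{i+1}]$, each with
$X\cap O\subset U_q$. On such an interval, of length $h$, we have
$|\chi_q^{(i)}|\lesssim h^{-i}$ for $i\le k+1$. Lemma \ref{lem:local}(b) and
\eqref{eq:heavy} give $|f^{(i)}|\lesssim h^{k-i}(\|v\|_1/\tau+V)$ on $O$ for
$i\le k$. By the Leibniz rule,
$\|(\chi_qf)^{(k+1)}\|_{L^1}\lesssim\|v\|_1/\tau+V$. Lemma \ref{lem:ext} now gives
\eqref{eq:mult}. Taking $v=1$ shows that $\|\chi_q\|_{(\tau)}\lesssim|X|$, and so
$\beta_q\gtrsim1/|X|$.

\paragraph{Step 2: local operators.}
Fix $U=U_q$. Let $E\subset\R^U$ consist of the vectors that are polynomial of
degree at most $k$ on each block, so that $\dim E\le3(k+1)$. By Auerbach's lemma
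there is a projection $P$ onto $E$ with $\|P\|_{1\to1}\le\dim E$. Every block is a
single point or has $\omega\le\tau$. Lemmas \ref{lem:ext} and \ref{lem:local}(a)
therefore give
\begin{equation}
\label{eq:jackson}
\|v-Pv\|_1\le(1+\dim E)\min_{e\in E}\|v-e\|_1\lesssim\tau\|D_Uv\|_1 .
\end{equation}
Define a seminorm on $E$ by $|e|_*=\min\{\tau\|D_Uv\|_1:Pv=e\}$. By John's
theorem, each of $\|\cdot\|_1$ and $|\cdot|_*$ is within a factor $\sqrt{\dim E}$
of the square root of a quadratic form on $E$. The first form is positive
definite, so the two can be diagonalized simultaneously. This yields a basis
$(e_i)$ of $E$, with $\|e_i\|_1=1$ and coordinate functionals $\alpha_i$, such
that
\begin{equation}
\label{eq:john}
\sum_i|\alpha_i(e)|\lesssim\|e\|_1,\qquad
\sum_i|\alpha_i(e)|\,|e_i|_*\lesssim|e|_* .
\end{equation}
If $|e_i|_*\le1$, let $\psi_i$ attain the minimum defining $|e_i|_*$. Otherwise
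let $\psi_i=0$. In both cases, using \eqref{eq:jackson} in the first,
\[
\|e_i-\psi_i\|_1+\tau\|D_U\psi_i\|_1\lesssim\min\{1,|e_i|_*\}.
\]
Set $H_qv=\sum_i\alpha_i(Pv)\psi_i$. The first bound in \eqref{eq:john} gives
$\|H_qv\|_{(\tau),U}\lesssim\|v\|_1$. The second, together with
\eqref{eq:jackson} and $|Pv|_*\le\tau\|D_Uv\|_1$, gives
\[
\|v-H_qv\|_{(\tau),U}\lesssim\|v-Pv\|_1+\tau\|D_Uv\|_1
+\sum_i|\alpha_i(Pv)|\,|e_i|_*\lesssim\tau\|D_Uv\|_1 .
\]
Now define $T_\tau v=\sum_q\chi_qH_q(v|_{U_q})$, which has rank at most
$3(k+1)m$. Since $v-T_\tau v=\sum_q\chi_q(v-H_qv)$, applying \eqref{eq:mult} and
summing over $q$ proves \eqref{eq:bj}.

\paragraph{Step 3: the factorization.}
A block at scale $\tau$ cannot contain the first points of two blocks at scale
$2\tau$, by \eqref{eq:heavy} at scale $2\tau$. Hence $I_{q-1}\cup I_q$ meets at
most three blocks at scale $2\tau$. On this set, at most four cutoffs at scale
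$2\tau$ and three at scale $\tau$ are not identically zero. So if
$F=\ran(T_\tau)+\ran(T_{2\tau})$, each space $\chi_qF$ has dimension at most
$21(k+1)$.

Choose an Auerbach basis of each $\chi_qF$ for the norm $\|\cdot\|_{(\tau)}$. Its
elements are atoms of index $q$, and we take all of them as the columns of
$\Phi$. For $v\in F$, let $\Gamma v$ list the coordinates of all the vectors
$\chi_qv$. Then $\Phi\Gamma v=v$, and $\|\Gamma v\|_1\lesssim\|v\|_{(\tau)}$ by
\eqref{eq:mult}. Put
\[
A=\Gamma T_\tau,\qquad A'=\Gamma T_{2\tau},\qquad
B=\Gamma(T_\tau-T_{2\tau})D_X^+ .
\]
The norm bounds follow from \eqref{eq:bj} at both scales and from $D_XD_X^+=I$.
By \eqref{eq:bj}, $T_\tau-T_{2\tau}$ vanishes on the null space of $D_X$, so
\eqref{eq:factor} holds. \qed

\subsection{Proof of Proposition \ref{prop:multi}}

Apply Proposition \ref{prop:uni} on axis $j$ with $\tau=w_j2^\ell$, and mark the
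resulting matrices with a superscript $j$. Let
$\mathbf T_\ell=\bigotimes_jT^j_{w_j2^\ell}$ and $\Phi_\ell=\bigotimes_j\Phi^j$.
Changing one factor at a time and using \eqref{eq:factor},
\[
\mathbf T_\ell-\mathbf T_{\ell+1}=\Phi_\ell\sum_{j=1}^d
\Big(\bigotimes_{i<j}(A')^i\otimes\frac{B^j}{w_j}\otimes\bigotimes_{i>j}A^i\Big)
\big(w_j\,I\otimes\cdots\otimes D_{Z_j}\otimes\cdots\otimes I\big)
=:\Phi_\ell B_\ell D .
\]
The norm $\|\cdot\|_{1\to1}$ is multiplicative over Kronecker products, so
$\|B_\ell\|_{1\to1}\lesssim2^\ell$. By \eqref{eq:bj}, $\mathbf T_\ell\to I$ as
$\ell\to-\infty$. Summing over $\ell<\ell_0$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Since $\gamma_Q\le2^\ell$ and $e^{-z^2}\le1/z$ for $z>0$, we have
$\rho_\ell\le2(n2^\ell L/\sigma)^{1/2}$. Hence
\begin{equation}
\label{eq:fine}
\sum_{\ell:\;2^\ell L/\sigma\le1/n}\rho_\ell\le7,
\end{equation}
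and $1\le\hi<\infty$. Choose $\ell_0$ and numbers $a_\ell>0$ with
\[
m_{\ell_0}+\sum_{\ell<\ell_0}\Big(\frac{a_\ell L}\sigma
+\sum_{Q\in\cQ_\ell}e^{-a_\ell^2/\gamma_Q^2}\Big)\le2\hi .
\]
Suppose that $\eta\perp\ran(\mathbf T_{\ell_0})$, and that
$|\langle\eta,\phi\rangle|\le\sqrt2\sigma a_\ell2^{-\ell}$ for every $\ell<\ell_0$
and every column $\phi$ of $\Phi_\ell$. By Proposition \ref{prop:multi},
\[
|\langle\eta,v\rangle|\lesssim\sigma\sum_{\ell<\ell_0}a_\ell\|Dv\|_1
\le\frac{2\sigma^2\hi}L\|Dv\|_1\qquad\text{for all }v .
\]
So Lemma \ref{lem:risk} applies if $c_0$ is large. An atom of $Q\in\cQ_\ell$ has
$\ell_2$ norm at most $2^{-\ell}\gamma_Q$. The last term in that lemma is
therefore $\lesssim\sigma^2\hi$, and is at most $\lambda L$ if $c_0$ is large.
\qed

\subsection{Proof of Theorem \ref{thm:lower}}

Fix $\ell$. For $Q\in\cQ_\ell$, take the tensor product of univariate atoms that
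attain the $\beta_{q_j}$. Its penalty is at most $d2^{-\ell}$, so its
$\ell_2$ normalization $u_Q$ has $\|Du_Q\|_1\le d/\gamma_Q$. Divide the cells into
$2^d$ classes according to the parities of $q_1,\dots,q_d$. Within a class, the
$u_Q$ have disjoint supports.

Let $a=\sigma\rho_\ell/(2L)$. By \eqref{eq:rho},
$\sum_Qe^{-a^2/\gamma_Q^2}\ge\rho_\ell/2$, so some class contributes at least
$r=\rho_\ell/2^{d+1}$. Apply Lemma \ref{lem:prior} to this class, with
$g_Q=\gamma_Q/d$ and with $a/d$ in place of $a$. Taking the supremum over $\ell$
proves the first claim.

For the second claim, let $\ell_0$ be the smallest integer with
$2^{\ell_0}L/\sigma\ge n^2$. Proposition \ref{prop:uni} gives
$\gamma_Q\gtrsim2^{\ell_0}/n\ge n\sigma/L$ for $Q\in\cQ_{\ell_0}$. For any $a$,
either $a\le\gamma_Q$ for all these $Q$, or $aL/\sigma\gtrsim n\ge m_{\ell_0}$.
Hence $\lo\ge\rho_{\ell_0}\gtrsim m_{\ell_0}\ge1$. Apart from the levels in
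\eqref{eq:fine}, there are $O(\log n)$ levels below $\ell_0$. Thus
$\hi\lesssim\lo\log n$. \qed

\subsection{Proof of Theorem \ref{thm:regular}}

In the terminology of Lemma \ref{lem:dense}, $Z_j$ is
$(2\kappa/N_j,4\kappa)$-dense. Write $t=t_\ell=2^\ell/n$, so that the scale on
axis $j$ is $N_jt$, and let $t\le1$. Put $h=t^{1/(k_j+1)}$. Atoms on axis $j$
satisfy
\[
\|v\|_\infty\lesssim\min\{1,1/(N_jh)\}.
\]
This follows from Lemma \ref{lem:dense}(b) if $h\ge6(k_j+1)\kappa/N_j$, and from
$\|v\|_\infty\le1$ otherwise. Let $\mu(t)=\min\{n,t^{-1/s}\}$. Using also Lemma
\ref{lem:dense}(a), we find that for all atoms $\phi$ and cells $Q$ at level
$\ell$,
\begin{equation}
\label{eq:flat}
m_\ell\lesssim\mu(t),\qquad\|\phi\|_1\le1,\qquad
\|\phi\|_\infty\lesssim\mu(t)/n,\qquad\gamma_Q\lesssim t\sqrt{n\mu(t)} .
\end{equation}

\paragraph{Upper bound in (a).}
Choose $\ell_0$ with $M^{-s}/2<t_{\ell_0}\le M^{-s}$, so that
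$m_{\ell_0}\lesssim M$. At level $\ell_0-i$, $i\ge1$, there are
$\lesssim M2^{i/s}$ cells. They satisfy $\gamma_Q\le g$ for a number $g$ with
$gL/\sigma\asymp M2^{-i(1-1/(2s))}$. Taking $a=g\sqrt{i(1+1/s)}$ in
\eqref{eq:rho} gives
\begin{equation}
\label{eq:geom}
\rho_{\ell_0-i}\lesssim M\big(\sqrt i\,2^{-i(1-1/(2s))}+e^{-i}\big).
\end{equation}
This is summable because $s>1/2$. So $\hi\lesssim M$, and Theorem
\ref{thm:upper} applies.

\paragraph{Upper bound in (b).}
Choose $\ell_0$ with $x^{-s}/2<t_{\ell_0}\le x^{-s}$, so that
$m_{\ell_0}\lesssim x$. Let $G=\sum_{\ell<\ell_0}\Phi_\ell B_\ell$. By
\eqref{eq:flat}, each column of $G$ has the form $g=\sum_{\ell<\ell_0}g_\ell$, with
$\|g_\ell\|_1\lesssim nt_\ell$ and $\|g_\ell\|_\infty\lesssim t_\ell\mu(t_\ell)$.
Therefore
\[
\|g\|_2^2\le2\sum_{\ell'\le\ell<\ell_0}\|g_{\ell'}\|_1\|g_\ell\|_\infty
\lesssim n\sum_{\ell<\ell_0}t_\ell^2\mu(t_\ell)\lesssim n^{2-2s}\Lambda,
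\]
where $\Lambda=1$ for $s<1/2$ and $\Lambda=\log(en/x)$ for $s=1/2$. Indeed, for
$s<1/2$ the terms $t^2\mu(t)$ decay geometrically on both sides of $t=n^{-s}$.
For $s=1/2$ they decay geometrically below $n^{-1/2}$, and equal one between
$n^{-1/2}$ and $x^{-1/2}$.

Apply Lemma \ref{lem:risk} with $F=\ran(\mathbf T_{\ell_0})$ and the at most $dn$
columns of $G$. Use the common threshold $a=cn^{1-s}\sqrt{\Lambda\log(en/x)}$ with
$c$ large, and $\lambda=\sqrt2\sigma a$. The hypothesis of the lemma holds because
$I=\mathbf T_{\ell_0}+GD$. We obtain $n\RK\lesssim\lambda L+\sigma^2x$, which is
the claim.

\paragraph{Lower bounds.}
In case (b), put $M=n$. In both cases let
$\nu_j=\lceil M^{s/(k_j+1)}/(12\kappa^2)\rceil$. By the assumption on $N_j$,
either $\nu_j=1$ or $\nu_j\le N_j/(6\kappa)$. So Lemma \ref{lem:dense}(c) applies
on each axis. Since $\nu=\prod_j\nu_j\asymp M$, tensor products give $\asymp M$
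disjointly supported vectors $u$ with
\[
\|u\|_2^2\gtrsim n/\nu,\qquad
\|Du\|_1\lesssim\sum_j\nu_j^{k_j+1}/\nu\lesssim M^{s-1}.
\]
After normalization, they satisfy $\|Du\|_1\le1/g$ with
$g\asymp\sqrt n\,M^{1/2-s}$.

In case (a), $gL/\sigma\asymp M$. Lemma \ref{lem:prior} applies with $a=g$ and
$r\asymp M$, and gives $nR\gtrsim\sigma^2M$.

In case (b), $gL/\sigma\asymp x$. Take $a^2=\frac12g^2\log(en/x)$. The sum in
Lemma \ref{lem:prior} is then $\gtrsim\sqrt{nx}\ge x\sqrt{\log(en/x)}$. So the
lemma applies with $r\asymp x\sqrt{\log(en/x)}\gtrsim\log n$, and gives
$nR\gtrsim\sigma^2r$. \qed

\subsection{Proof of Theorem \ref{thm:worst}}

All axes have the same scale $\tau=N^{1-d}2^\ell$, which we write as $u^k$. Put
\[
x=LN^{d-1}/\sigma,\qquad u_*=x^{-1/(d+k)},\qquad M=u_*^{-d}.
\]
Then $M/n\asymp n^{-(k+1)/(k+d)}$, and $u_*<1$ for large $N$.

\paragraph{Upper bound.}
For fixed $\alpha>0$ we have $e^{-z^2}\lesssim z^{-\alpha}$. Inserting this in
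\eqref{eq:rho} and optimizing over $a$ gives
\begin{equation}
\label{eq:moment}
\rho_\ell^{1+\alpha}\lesssim\sum_{Q\in\cQ_\ell}(\gamma_QL/\sigma)^\alpha
=(xu^k)^\alpha\prod_{j=1}^d\sum_{q_j}\beta_{q_j}^\alpha .
\end{equation}
Call an axis \emph{active} if it has at least two blocks. On an active axis, each
$U_q=I_{q-1}\cup I_q\cup I_{q+1}$ contains two consecutive blocks, so
$\omega(U_q)>\tau$ by \eqref{eq:heavy}. Let $h_q$ be the diameter of $U_q$, and
note that $\sum_qh_q\le3$. By Lemmas \ref{lem:ext} and \ref{lem:local}(b), an atom
of index $q$ satisfies $\|v\|_2^2\le\|v\|_\infty\lesssim(h_q/u)^k$. Hence
\begin{equation}
\label{eq:length}
\sum_q\beta_q^{2/k}\lesssim1/u\ \text{ on an active axis},\qquad
\sum_q\beta_q^{2/k}\le1\ \text{ on any other axis}.
\end{equation}

First let $u\le1$. Since $\beta_q\le1$, \eqref{eq:moment} and \eqref{eq:length}
give, for every fixed $\alpha\ge2/k$,
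\[
\rho_\ell\lesssim\big(x^\alpha u^{\alpha k-d}\big)^{\frac1{1+\alpha}}
=M(u/u_*)^{\frac{\alpha k-d}{1+\alpha}} .
\]
Use $\alpha=(d+1)/k$ for $u\le u_*$, and $\alpha=2/k$ for $u_*<u\le1$. These
levels contribute $\lesssim M$ in total if $d\ge3$, and $\lesssim M\log N$ if
$d=2$.

Next let $1<\tau<N$, which covers $O(\log N)$ levels. If at least two axes are
active, \eqref{eq:moment} with $\alpha=2/k$ and \eqref{eq:length} give
$\rho_\ell\lesssim x^{2/(k+2)}$. Otherwise Lemma \ref{lem:dense}(a) gives
$\rho_\ell\le m_\ell\lesssim N^{1/(k+1)}\lesssim x^{2/(k+2)}$, as $x\gtrsim N$. So
these levels contribute $\lesssim x^{2/(k+2)}\log N$. This equals $M\log N$ if
$d=2$. It is $o(M)$ if $d\ge3$, because then $2/(k+2)<d/(d+k)$.

Finally, the first level with $\tau\ge N$ has a single cell, since
$\omega(Z_j)\le N$. Take it as $\ell_0$. Uniformly in $Z$, we get $\hi\lesssim M$
for $d\ge3$ and $\hi\lesssim M\log N$ for $d=2$. Theorem \ref{thm:upper} gives the
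upper bounds with a $\lambda$ that does not depend on $Z$.

\paragraph{Lower bound.}
Call $z\in X$ \emph{$\delta$-isolated} if all other points of $X$ are at distance
at least $\delta$ from it. Its indicator is then the restriction of a smooth bump
of width $\delta$, so Lemma \ref{lem:ext} bounds its univariate penalty by a
constant times $\delta^{-k}$. Thus the indicator $1_z$ of a lattice point whose
coordinates are all $\delta$-isolated satisfies
\begin{equation}
\label{eq:spike}
\|D1_z\|_1\le1/g,\qquad g\asymp N^{d-1}\delta^k .
\end{equation}
Let $\nu=\lceil1/u_*\rceil$, which is $o(N)$. Let each $Z_j$ consist of the points
$1/2+i/(2\nu)$, $1\le i\le\nu$, and $N-\nu$ evenly spaced points in $[0,1/2]$.
There are $\nu^d\asymp M$ indicators satisfying \eqref{eq:spike} with
$\delta=1/(2\nu)$, and $gL/\sigma\asymp xu_*^k=M$. Lemma \ref{lem:prior}, with
$a=g$ and $r\asymp M$, gives $nR\gtrsim M$. \qed

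\subsection{Proof of Theorem \ref{thm:random}}

Split $[0,1]$ into $\lfloor N/(c\log N)\rfloor$ equal intervals, with
$c=c(\kappa)$ large. By the Chernoff and union bounds, with probability tending to
one each interval receives at least half its expected number of points, on every
axis. On this event every $Z_j$ is $(\Delta,6\kappa)$-dense, where
$\Delta\asymp(\log N)/N$ is three times the interval length.

Put $h_0=3(k+1)\Delta$ and $t'=h_0^{k+1}\asymp n^{-s}(\log n)^{k+1}$, and write
$t=2^\ell/n$ as before. By Lemma \ref{lem:dense}, \eqref{eq:flat} holds for
$t'\le t\le1$. Let $g_\ell=\max_{Q\in\cQ_\ell}\gamma_Q\le nt$. Taking
$a=g_\ell\sqrt{\log n}$ in \eqref{eq:rho} gives
$\rho_\ell\lesssim1+g_\ell\sqrt{\log n}$. With \eqref{eq:fine}, it follows that for
any set $J$ of levels with $t\le1$,
\begin{equation}
\label{eq:crude}
\sum_{\ell\in J}\rho_\ell\lesssim\log n+\sqrt{\log n}\sum_{\ell\in J}g_\ell .
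\end{equation}

\paragraph{The case $s>1/2$.}
Take $M\asymp n^{1/(2s+1)}$ and $\ell_0$ as in the proof of Theorem
\ref{thm:regular}(a). The levels below $\ell_0$ with $t\ge t'$ obey
\eqref{eq:geom}. By \eqref{eq:crude}, those with $t<t'$ contribute
$\lesssim\log n+nt'\sqrt{\log n}$. This is $o(M)$, because $1-s<1/(2s+1)$. Hence
$\hi\lesssim M$. The lower bound construction for Theorem \ref{thm:regular}(a)
also applies, since $\nu_j\asymp M^{1/d}=o(1/\Delta)$.

\paragraph{The case $s\le1/2$: upper bound.}
Here $d\ge4$. There are $O(\log n)$ levels with $t'\le t\le1$, and each has
$g_\ell\lesssim n^{1-s}$ by \eqref{eq:flat}. For $t<t'$, Lemma
\ref{lem:dense}(b) with $h=h_0$ shows that univariate atoms satisfy
$\|v\|_\infty\lesssim\min\{1,t''/t\}$, where $t''=h_0^k/N$. So
$g_\ell\lesssim nt\min\{1,t''/t\}^{d/2}$. These bounds decay geometrically on both
sides of $t''$, and sum to $\lesssim nt''\asymp n^{1-s}(\log n)^k$.

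Let $\ell_0$ be the level with $1/2<t\le1$, so that $m_{\ell_0}\lesssim1$. Since
$k\ge1$, \eqref{eq:crude} gives $\hi\lesssim n^{1-s}(\log n)^{k+1/2}$.

\paragraph{The case $s\le1/2$: lower bound.}
Let $\delta=s\log N/(10\kappa N)$, and take $\lfloor1/(3\delta)\rfloor$ disjoint
intervals of length $3\delta$ in $[0,1]$. On a given axis, let $Y$ count the
intervals that contain exactly one point, lying in the middle third. For large
$N$, each interval is counted with probability at least
\[
(N\delta/\kappa)(1-3\kappa\delta)^{N-1}\ge N^{-2s/5},
\]
and so $\E Y\ge2N^{1-s/2}\ge2N^{3/4}$. Moving one point changes $Y$ by at most
two, so $\mathrm{Var}(Y)\le2N$ by the Efron--Stein inequality. Hence, with
probability tending to one, every axis has at least $N^{1-s/2}$ points that are
$\delta$-isolated.

We then have at least $n^{1-s/2}$ indicators satisfying \eqref{eq:spike} with
$g\asymp n^{1-s}(\log n)^k$. Take $a^2=(s/4)g^2\log n$. The sum in Lemma
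\ref{lem:prior} is at least $n^{1-3s/4}$, which for large $n$ exceeds
$r=aL/\sigma\asymp n^{1-s}(\log n)^{k+1/2}$. The lemma gives $nR\gtrsim r$. \qed

\section{Technical lemmas}
\label{app:lemmas}

Let $W$ be the set of $f\in C^k(\R)$ such that $f^{(k)}$ is absolutely continuous
and $f^{(k+1)}\in L^1(\R)$. The first lemma is classical in spline theory, and
goes back to Favard and de Boor.

\begin{lemma}
\label{lem:ext}
Let $X\subset\R$ be finite. Every $f\in W$ satisfies
$\|D_X(f|_X)\|_1\le\|f^{(k+1)}\|_{L^1}$. Every $v\in\R^X$ is the restriction of
some $f\in W$ with $\|f^{(k+1)}\|_{L^1}\lesssim\|D_Xv\|_1$.
\end{lemma}

\begin{proof}
If $|X|\le k+1$, interpolate by a polynomial. Otherwise let $S_i$ be the B-spline
of degree $k$ with knots $z_i,\dots,z_{i+k+1}$, in the partition of unity
normalization. We use three standard facts \citep[Chapter 5]{dl}:
\begin{itemize}
\item the Peano formula $(D_Xf)_i=\int S_if^{(k+1)}$;
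\item $S_i\ge0$ and $\sum_iS_i\le1$;
\item de Boor's bound $\|c\|_\infty\lesssim\|\sum_ic_iS_i\|_{L^\infty}$, whose
  constant depends only on $k$.
\end{itemize}
The first two give the first claim. By duality, the third says that the map
$g\mapsto(\int S_ig)_i$ sends a ball of bounded radius in $L^1$ onto a set
containing the unit ball of $\ell_1$. Choose $g$ with image $D_Xv$ and
$\|g\|_{L^1}\lesssim\|D_Xv\|_1$, and integrate it $k+1$ times. On $X$, the result
differs from $v$ by a polynomial of degree at most $k$, which we subtract.
\end{proof}

\begin{lemma}
\label{lem:local}
Let $O$ be a compact interval of length $h>0$, let $S\subset O$ be finite, and let
$f\in W$. Put $V=\int_O|f^{(k+1)}|$.
\begin{enumerate}
\item[(a)] Some polynomial $p$ of degree at most $k$ has
$\|f-p\|_{\ell_1(S)}\le\omega(S)V$.
\item[(b)] If $\omega(S)>0$, then
$\|f^{(i)}\|_{L^\infty(O)}\lesssim h^{k-i}\big(\|f\|_{\ell_1(S)}/\omega(S)+V\big)$
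for $0\le i\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_k\in O$ attain $\omega(S)$, and put $\pi(z)=\prod_i(z-\xi_i)$.
Let $p_0$ be the Hermite interpolant of $f$ at these points, with $p_0=0$ if
$k=0$. For $z\in O$ we have $f(z)-p_0(z)=f^{(k)}(z')\pi(z)/k!$ for some $z'\in O$.
So $p=p_0+f^{(k)}(\min O)\pi/k!$ satisfies $|f-p|\le V|\pi|$ on $O$. This proves
(a), and also shows that $\|f-p\|_{L^\infty(O)}\le h^kV$.

For (b), let $\zeta$ be a complex root of $p$, and let $\xi'$ be the point of $O$
nearest to it. For $z,z'\in O$ we have $|z-\xi'|\le\min\{h,|z-\zeta|\}$ and
$|z'-\zeta|\le|z-\zeta|+h$. Hence $|z'-\zeta||z-\xi'|\le2h|z-\zeta|$. Multiply over
the roots, and add arbitrary points $\xi_i'\in O$ if $p$ has degree less than $k$.
This gives
\[
|p(z')|\prod_{i=1}^k|z-\xi_i'|\le(2h)^k|p(z)|.
\]
Summing over $z\in S$ yields
$\omega(S)\|p\|_{L^\infty(O)}\le(2h)^k\|p\|_{\ell_1(S)}$, which also holds if
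$p=0$. Together with the first paragraph, this proves (b) for $i=0$. For $i\ge1$,
let $p_1$ be the degree $k$ Taylor polynomial of $f$ at $\min O$. Then
$\|(f-p_1)^{(i)}\|_{L^\infty(O)}\le h^{k-i}V$ for $0\le i\le k$, and Markov's
inequality gives $\|p_1^{(i)}\|_{L^\infty(O)}\lesssim h^{-i}\|p_1\|_{L^\infty(O)}$.
The claim follows from the case $i=0$.
\end{proof}

\begin{lemma}
\label{lem:risk}
Let $F\subset\R^n$ be a subspace, $(\phi_i)$ a countable family of vectors, and
$a_i>0$. Put
\[
K=\{\eta\perp F:|\langle\eta,\phi_i\rangle|\le\sqrt2\sigma a_i\text{ for all }i\}.
\]
Suppose that $\langle\eta,v\rangle\le\lambda\|Dv\|_1$ for all $\eta\in K$ and
$v\in\R^n$. Then for all $\theta,\theta_0\in\R^n$,
\[
\E\|\htheta-\theta_0\|_2^2\le\|\theta-\theta_0\|_2^2+4\lambda\|D\theta\|_1
+\sigma^2\Big(\dim F+4\sum_ie^{-a_i^2/\|\phi_i\|_2^2}\Big).
\]
\end{lemma}

\begin{proof}
Optimality in \eqref{eq:ktf} gives
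$\langle y-\htheta,\theta-\htheta\rangle\le\lambda(\|D\theta\|_1-\|D\htheta\|_1)$.
Equivalently,
\[
\|\htheta-\theta_0\|_2^2+\|\htheta-\theta\|_2^2\le\|\theta-\theta_0\|_2^2
+2\langle\epsilon,\htheta-\theta\rangle+2\lambda(\|D\theta\|_1-\|D\htheta\|_1).
\]
Splitting $\epsilon$ into its projection onto $K$ and a remainder,
\[
2\langle\epsilon,\htheta-\theta\rangle\le2\lambda(\|D\theta\|_1+\|D\htheta\|_1)
+\dist(\epsilon,K)^2+\|\htheta-\theta\|_2^2 .
\]
It remains to bound $\E\,\dist(\epsilon,K)^2$, and we may take $\sigma=1$.

Let $p_i=e^{-a_i^2/\|\phi_i\|_2^2}$. Enlarge $F$ to a subspace $F'$ by adding
every $\phi_i$ with $p_i>1/2$. This raises the dimension by at most
$2\sum_{p_i>1/2}p_i$. Let $\epsilon'$ be the projection of $\epsilon$ onto the
orthogonal complement of $F'$. It violates the $i$th constraint with probability
at most $p_i$, and never if $p_i>1/2$. \v{S}id\'ak's inequality states that the
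centered Gaussian measure of an intersection of symmetric slabs is at least the
product of their measures. So
\[
\P(\epsilon'\in K)\ge\prod_{p_i\le1/2}(1-p_i)\ge\exp\Big(-2\sum_{p_i\le1/2}p_i\Big).
\]
Talagrand's inequality states that the squared quadratic Wasserstein distance from
any law to the standard Gaussian is at most twice its relative entropy. Applied to
the law of $\epsilon'$ conditioned on $K$, it gives
\[
\E\,\dist(\epsilon',K)^2\le2\log\frac1{\P(\epsilon'\in K)}\le4\sum_{p_i\le1/2}p_i .
\]
The same bound holds for the distance to $K\cap F'^\perp$, on which the
conditioned law is supported. Adding $\E\|\epsilon-\epsilon'\|_2^2=\dim F'$
finishes the proof.
\end{proof}

\begin{lemma}
\label{lem:prior}
Let $u_1,\dots,u_M$ be orthonormal, with $\|Du_i\|_1\le1/g_i$. Suppose that
$a,r>0$ satisfy $aL/\sigma\ge r$ and $\sum_ie^{-a^2/g_i^2}\ge r$. Then
\[
nR\gtrsim\sigma^2\frac{r^2}{r+\log M}.
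\]
\end{lemma}

\begin{proof}
Since $\cT(L)$ contains the constants, $nR\ge\sigma^2$. So assume $r\ge16$. For
each integer $p\ge1$, split the indices with $p-1\le a^2/g_i^2<p$ into full groups
of size $2^p$ and at most one smaller group. Call $p$ the weight of these groups.
A group of weight $p$ contributes at most $2(2/e)^{p-1}$ to the sum. The smaller
groups thus contribute less than $8$ in total, and there are at least
$(r-8)/2\ge r/4$ full groups. Each full group has weight at most $\log_2M$. We can
therefore select full groups whose total weight $S$ lies in $[r/4,r/4+\log_2M]$.

Put $\eta=r/(8S)\le1/2$. Independently draw a uniform index $i_G$ from each
selected group $G$, of weight $p_G$, and let
$\theta_0=\sigma\eta\sum_G\sqrt{p_G}\,u_{i_G}$. Then
$\|D\theta_0\|_1\le\sigma\eta S/a\le L$.

Only the coordinates $\langle y,u_i\rangle$, $i\in G$, carry information about
$i_G$. Let $\P_0$ be their law when there is no signal, and write $p=p_G$. Each
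likelihood ratio has second moment $e^{\eta^2p}$ under $\P_0$. By two applications
of the Cauchy--Schwarz inequality, any guess $\hat\imath$ satisfies
\[
\P(\hat\imath=i_G)\le2^{-p}\sum_{i\in G}
\big(e^{\eta^2p}\,\P_0(\hat\imath=i)\big)^{1/2}\le(e^{1/4}/2)^{p/2}<0.81 .
\]
Given an estimator, guess the candidate nearest to its projection onto the span of
the group. A wrong guess forces a squared error of at least $\sigma^2\eta^2p/2$ on
that span. The spans are orthogonal, so the Bayes risk is
$\gtrsim\sigma^2\eta^2S=\sigma^2r^2/(64S)$.
\end{proof}

Let $X\subset[0,1]$ have $N$ points. Call $X$ \emph{$(\Delta,\kappa)$-dense} if
every closed subinterval of $[0,1]$ of length $h\ge\Delta$ contains at least
$Nh/\kappa$ of its points.

\begin{lemma}
\label{lem:dense}
Consider the scale $\tau=Nt$. In (b) and (c), assume that $X$ is
$(\Delta,\kappa)$-dense, and allow constants to depend on $\kappa$.
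\begin{enumerate}
\item[(a)] For any $X$, the number of blocks satisfies $m\le1+(2/t)^{1/(k+1)}$.
\item[(b)] If $3(k+1)\Delta\le h\le1$, every atom has
$\|v\|_\infty\lesssim1/(Nh)+h^k/(Nt)$.
\item[(c)] Let $\nu$ be a positive integer with $\nu=1$ or $\nu\le1/(3\Delta)$.
There are at least $\nu/2$ disjointly supported vectors $v$ with
$\|v\|_2^2\gtrsim N/\nu$, $\|v\|_1\le2N/\nu$ and $\|D_Xv\|_1\lesssim\nu^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $b_q=\min I_q$. For $q<m$, maximality of the blocks gives
$Nt<\omega(I_q\cup\{b_{q+1}\})\le(|I_q|+1)(b_{q+1}-b_q)^k$. Raise this to the power
$1/(k+1)$, sum over $q$, and apply H\"older's inequality. The result is
$(m-1)(Nt)^{1/(k+1)}\le(2N)^{1/(k+1)}$.

(b) Split an interval $O\subset[0,1]$ of length $h$ into $k+1$ equal parts. Given
$\xi_1,\dots,\xi_k$, some part has none of them in its interior. Its middle third
contains $\gtrsim Nh$ points, each at distance $\gtrsim h$ from every $\xi_i$.
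Hence $\omega(X\cap O)\gtrsim Nh^{k+1}$. Now apply Lemmas \ref{lem:ext} and
\ref{lem:local}(b).

(c) For $\nu=1$, take $v=1$. Otherwise split $[0,1]$ into $\nu$ equal intervals.
At least half of them have at most $2N/\nu$ points in their interior. In each of
these interiors, place a rescaled copy of a fixed smooth bump that takes values in
$[0,1]$ and equals one on the middle third. Density gives the bound on $\|v\|_2$,
and Lemma \ref{lem:ext} gives the bound on $\|D_Xv\|_1$.
\end{proof}

\end{document}
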